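\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\artanh}{artanh}

\title{When Is Multi-Differential Fairness Cheaper to Audit\\ than Individual Differential Fairness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-differential fairness replaces a constraint on every individual by a constraint on a class of sub-populations, in order to make auditing feasible. We determine how many samples this saves when the auditor must also rebalance the data. Let the features take $N$ values and let the class have VC dimension $d$. If the feature distribution is known, finding a mistreated sub-population takes $\Theta(N^{1-1/k}d^{1/k})$ records. The integer $k$ depends on the imbalance and on the precision of the audit, and we give its thresholds in closed form. If the feature distribution is unknown, all cases $k\geq2$ cost $\Theta(N/\log(eN/d))$. When some disparity is tolerated and $d\leq N^{1-\Omega(1)}$, ruling out individual fairness is as hard as finding the sub-population. When none is tolerated, its cost is capped at $N^{3/4}$ or $N^{6/7}$ respectively, and the relaxation saves nothing once $k\geq4$. All bounds match up to constant factors.
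\end{abstract}

\section{Introduction}

A claim of disparate treatment says that a classifier treats similar people differently according to a sensitive attribute. Gitiaux and Rangwala \cite{GR} formalize its absence as \emph{individual differential fairness}: at each value of the auditing features, the outcome probabilities of the two sensitive groups agree up to a factor $e^\delta$. Since a sample rarely contains two people with the same features, they relax this to \emph{multi-differential fairness}, which constrains only the large sub-populations in a class $\CC$. On balanced data, auditing the relaxed notion is an agnostic learning problem.

Real data must first be rebalanced. The weights that do this are defined feature value by feature value, at the level of detail that the relaxation was meant to avoid. We therefore ask: \emph{once rebalancing is paid for, how many samples does the relaxation save?}

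The answer depends on whether the auditor has a \emph{census}, meaning the distribution of the features in the whole population or in one sensitive group. Let $N$ be the number of feature values and $d$ the VC dimension of $\CC$. Our results are the following.
\begin{itemize}
\item With a census, finding a violation takes $\Theta(N^{1-1/k}d^{1/k})$ records. This is the sample size at which about $d$ groups of $k$ records share their features. We locate every jump of $k$ exactly. An optimal auditor uses signed weights and one call to a learner.
\item Without a census, the cost jumps from $\Theta(d)$ to $\Theta(N/\log(eN/d))$ as soon as the audit is precise enough to need rebalancing.
\item For $\delta>0$ and $d\leq N^{1-\Omega(1)}$, the same number of records is needed just to tell a violation from an individually fair classifier.
\item For $\delta=0$ and a census, this last test is cheaper for sub-populations than for individuals exactly when $k\leq3$ and $d=o(N^{1-k/4})$. Without a census, it is cheaper exactly when $k=1$ and $d=o(N^{6/7})$.
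\end{itemize}

\paragraph{Related Work}
Auditing a rich class of groups by agnostic learning goes back to \cite{HKRR,KNRW}. Theorem 3.4 of \cite{GR} states a sample bound for unbalanced data that does not involve $N$. Our lower bounds show that overlap alone cannot support such a bound. For continuous features, obstructions of this kind are well known \cite{RR,SP}.

The closest quantitative results concern a single average treatment effect with $N$ covariate values. Zeng et al.\ \cite{ZBHK} prove that order $N/\log N$ samples are necessary, and Tan and Syrgkanis \cite{TS} report a matching estimator. Zeng et al.\ also show that $N^{1-\beta}$ samples do not give consistency under a known uniform covariate distribution, and they suggest reducing bias with unbiased estimates of powers. Lee and Weidner \cite{LW} bound treatment effects by pooling a few records with equal covariates. Ma et al.\ \cite{MZJW} use Chebyshev polynomials for off-policy evaluation. The idea of polynomial weights thus belongs to these works. They do not give the optimal exponent at a prescribed precision or its interaction with $d$, and they do not consider a null hypothesis of individual $\delta$-fairness.

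Individual fairness with $\delta=0$ is conditional independence. Canonne et al.\ \cite{CDKS} show that testing it at constant distance takes $\Theta(N^{6/7})$ samples. We use their upper bound, and we show that the same cost persists when the violation is promised to lie in one of two given sub-populations. We also borrow their quartic statistic and their use of heavy points to mask light ones. Our other tools are moment matching \cite{WY}, Chebyshev rational functions \cite{BE}, smoothed Good--Toulmin series \cite{OSW} and soft covering \cite{Wyner}.

\section{Individual and Multi-Differential Audits}

\paragraph{Preliminaries}
The auditor draws independent records $(x,s,y)$ from a distribution $D$ on $\X\times\{-1,1\}^2$, where $|\X|=N$. Here $s$ is the sensitive attribute and $y$ the classifier's outcome. The outcome may be random given $(x,s)$, since the classifier may use features that are not audited. We call $S=-1$ the reference group and $S=1$ the protected group, and write
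\[
p(x)=\Pr[X=x,S=-1],\qquad r(x)=\frac{\Pr[S=1\mid x]}{\Pr[S=-1\mid x]},\qquad \mu_\pm(x)=\Pr[Y=1\mid x,S=\pm1].
\]
\begin{assumption}
For a known $B>1$, every $x$ of positive probability satisfies $1/B\leq r(x)\leq B$.
\end{assumption}

\subsection{Two Notions of Fairness}
\begin{defn}[Individual differential fairness \cite{GR}]
$D$ is individually $\delta$-fair if, at every $x$ of positive probability, $\mu_+$ and $\mu_-$ are within a factor $e^\delta$ of each other, and so are $1-\mu_+$ and $1-\mu_-$.
\end{defn}

As in \cite{GR}, exact rebalancing gives protected records the weight $1/r(x)$. The violation on $G\subseteq\X$ is then
\[
\delta(G)=\ln\frac{A_+(G)}{A_-(G)},\qquad A_\pm(G)=\sum_{x\in G}p(x)\mu_\pm(x),
\]
with $\delta(G)=0$ if both sums vanish. A set $G$ is \emph{$\alpha$-strong} if $\Pr[X\in G,Y=y]\geq\alpha$ for both $y$. Multi-differential fairness, for the outcome $Y=1$ and the group $S=1$, asks that $\delta(G)\leq\delta$ for all $\alpha$-strong $G\in\CC$. Individual $\delta$-fairness implies it.

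\subsection{Two Tasks}
\begin{defn}[Searching and testing]
Fix a precision $\eps>0$. Call $D$ \emph{unfair} if some $\alpha$-strong $G\in\CC$ has $\delta(G)\geq\delta+\eps$.
\begin{itemize}
\item A \emph{search} returns a set $G\in\CC$ with $\delta(G)>\delta$. It may instead return ``none'' if $D$ is not unfair.
\item A \emph{test} accepts if $D$ is individually $\delta$-fair and rejects if $D$ is unfair.
\end{itemize}
We write $m_{\rm search}$ and $m_{\rm test}$ for the number of records needed to succeed with probability $2/3$ for every $D$, in the worst case over classes $\CC$ of VC dimension at most $d$, where $1\leq d\leq N$.
\end{defn}
Every search gives a test. The case $d=N$ covers all subsets of $\X$, and is the audit without the relaxation.

\paragraph{Census}
A census is the probability distribution on $\X$ proportional to $\pi(x)=p(x)\varphi(r(x))$. We consider three choices of $\varphi$, each with a constant $\kappa$. Put $\rho=(B-1)/(B+1)$.
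\begin{center}
\begin{tabular}{llc}
\toprule
Known distribution & $\varphi(r)$ & $\kappa$\\
\midrule
$X$ given $S=-1$ (reference census) & $1$ & $\rho$\\
$X$ (population census) & $1+r$ & $(\sqrt B-1)/(\sqrt B+1)$\\
$X$ given $S=1$ (protected census) & $r$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Fairness Diagnostics: Exact Sample Complexity}

We fix $B>1$, $\delta\geq0$, $\eps>0$ and $\eta\in(0,1)$, and take $N$ large. Upper bounds hold for every fixed $\alpha>0$. Lower bounds hold for every $\alpha\leq\alpha_0$, where $\alpha_0>0$ depends only on $B,\delta,\eps,\eta$. Constants may depend on these parameters and on $\alpha$, but never on $N$ or $d$.

\subsection{Main Results}
With the convention $0^0=1$, define the thresholds
\[
\Delta_0=\infty,\qquad \Delta_k=4\artanh\bigl(\rho\,\kappa^{k-1}\bigr)\quad(k\geq1).
\]
For every census, $\Delta_1=2\ln B$.

\begin{thm}[With a census]\label{thm:census}
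Suppose that $\Delta_k<\eps<\Delta_{k-1}$.
\begin{enumerate}[(i)]
\item $m_{\rm search}=\Theta(N^{1-1/k}d^{1/k})$.
\item If $\delta>0$ and $d\leq N^{1-\eta}$, then $m_{\rm test}=\Theta(N^{1-1/k}d^{1/k})$.
\item If $\delta=0$, then $m_{\rm test}=\Theta(\min\{N^{1-1/k}d^{1/k},\,N^{3/4}\})$.
\end{enumerate}
\end{thm}

\begin{thm}[Without a census]\label{thm:none}
The sample complexities have the following orders.
\begin{center}
\begin{tabular}{llcc}
\toprule
&& $\eps>2\ln B$ & $\eps<2\ln B$\\
\midrule
(i)& $m_{\rm search}$ & $d$ & $N/\ln(eN/d)$\\
(ii)& $m_{\rm test}$, for $\delta>0$ and $d\leq N^{1-\eta}$ & $d$ & $N/\ln N$\\
(iii)& $m_{\rm test}$, for $\delta=0$ & $\min\{d,N^{6/7}\}$ & $N^{6/7}$\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}

The rest of this section describes the auditors and the hard instances. Proofs are in the Appendix.

\subsection{Reduction to Agnostic Learning}
We draw a Poisson number of records with mean $m$, which affects only constants. Let $n_x^\pm$ count the records at $x$ with $S=\pm1$, and let $a_x^\pm$ count those among them with $Y=1$. Given weights $u_x$, set
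\[
\hat A_+(G)=\sum_{x\in G}u_xa_x^+,\qquad \hat A_-(G)=\frac1m\sum_{x\in G}a_x^-.
\]
The maximization in Algorithm \ref{alg} is a single weighted risk minimization over $\CC$: the label of $x$ is the sign of its contribution, and its weight is the absolute value.

\begin{algorithm}[h]
\caption{Search with signed weights}\label{alg}
\textbf{Input:} records, weights $u$, class $\CC$, parameters $\delta,\tau,\zeta$
\begin{algorithmic}[1]
\STATE Find $G\in\CC$ maximizing $\Phi(G)=\hat A_+(G)-(1+\tau)e^\delta\hat A_-(G)$.
\STATE Return $G$ if $\Phi(G)>(1+2e^\delta)\zeta$, and ``none'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:erm}
Let $0\leq\tau<\tanh(\eps/2)$, and let $\zeta>0$ be a small enough constant. Algorithm \ref{alg} succeeds whenever
\begin{equation}\label{eq:acc}
|\hat A_+(G)-A_+(G)|\leq\tau A_+(G)+\zeta\quad\text{and}\quad|\hat A_-(G)-A_-(G)|\leq\zeta\qquad\text{for all }G\in\CC.
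\end{equation}
\end{lem}

\subsection{Unbalanced Data}
\paragraph{Weights from a Census}
Exact weights would multiply the odds $r$ by $1/r$. From $k$ records with equal features, we can estimate without bias any weight of the form $H(r)/\varphi(r)^{k-1}$ with $\deg H<k$. The next lemma chooses $H$.

\begin{lem}\label{lem:cheb}
Let $j\geq1$, with $j=1$ if $\varphi(r)=r$, and put $\tau_j=\tanh(\Delta_j/2)$. There is a polynomial $H$ of degree less than $j$ such that $h(r)=rH(r)/\varphi(r)^{j-1}$ satisfies $|h-1|\leq\tau_j$ on $[1/B,B]$. Moreover, $h(r_i)=1-(-1)^i\tau_j$ at some points $1/B=r_0<\dots<r_j=B$.
\end{lem}

For the protected census only $k\leq2$ occurs, and for $k=2$ the choice $H=1$ gives $h=1$. Write $H(r)=\sum_iH_ir^i$ for the polynomial with $j=k$. Let $\tilde\pi$ be the census multiplied by an estimate of $\sum_x\pi(x)$, and put $\lambda_x=m\tilde\pi(x)$. Our weights are
\begin{equation}\label{eq:w1}
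u_x=\frac{1}{m\lambda_x^{k-1}}\sum_{i=0}^{k-1}H_i\,(n_x^+-1)_i\,(n_x^-)_{k-1-i},
\end{equation}
where $(n)_i=n(n-1)\cdots(n-i+1)$. If $k\geq2$, we set $u_x=0$ at the \emph{light} points, where $\tilde\pi(x)<\zeta/(4BN)$. If $k=1$, the weights are constant and use no census.

\paragraph{Weights without a Census}
We correct the plug-in weight $n_x^-/n_x^+$ by an oscillating factor:
\begin{equation}\label{eq:w2}
u_x=\frac{n_x^-}{m\,n_x^+}\bigl(1-g(n_x^+)\bigr),\qquad g(n)=\frac{(-K)^n\,n!}{(2n+1)!},\qquad K=\tfrac14\ln\frac{eN}{d},
\end{equation}
with $u_x=0$ if $n_x^+=0$.

\paragraph{Negative Weights}
Kernel mean matching \cite{Gretton}, on which \cite{GR} builds, computes nonnegative weights from features and sensitive attributes. With $o(N)$ records, such weights can leave the entire imbalance in place, even if the reference census is known.

\begin{prop}\label{prop:pos}
Let $p$ be constant, let the $r(x)$ be independent and uniform on $\{1/B,B\}$, and let $Y=1$ exactly when $r(X)=B$. Any weights $u_i\geq0$ computed from $(x_l,s_l)_{l\leq m}$ satisfy
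\[
\E\sum_{i:\,s_i=1,\,y_i=1}u_i\ \geq\ B^2e^{-Bm/N}\ \E\sum_{i:\,s_i=1,\,y_i=-1}u_i .
\]
\end{prop}
This classifier ignores $S$. As $N$ grows, the ratio of the two expectations tends to $1$ under exact weights and to $B^2$ under no rebalancing.

\subsection{Worst-Case Instances}
The points $r_i$ of Lemma \ref{lem:cheb} also give the lower bounds. Moving the protected group's positive outcomes from the odd points to the even points raises the violation by exactly $\Delta_j$. When positive outcomes are rare, this barely changes the distribution of $j$ records with equal features.

We then cancel the remaining difference while keeping one of the two classifiers fair \emph{at every point}. The only obstacle would be a nonnegative polynomial that vanishes at all fair points. For $\delta>0$ there is none. For $\delta=0$ the first one has degree four, which explains the cap $N^{3/4}$. Finally, we plant the unfair points in one of $2^d$ random sub-populations.

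\section{Numerical Illustration}
Suppose that $\Pr[S=1\mid x]$ lies between $1/4$ and $3/4$, so that $B=3$. Table \ref{tab} evaluates the thresholds. To find a twofold disparity at $\delta=0$, an auditor needs order $\sqrt{Nd}$ records with a population census, $N^{2/3}d^{1/3}$ with a reference census, and $N/\ln(eN/d)$ with no census.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Order of the sample size & $d$ & $N^{1/2}d^{1/2}$ & $N^{2/3}d^{1/3}$ & $N^{3/4}d^{1/4}$\\
\midrule
No census & 9 & 9 & 9 & 9\\
Reference census & 9 & 2.78 & 1.65 & 1.28\\
Population census & 9 & 1.71 & 1.15 & 1.04\\
Protected census & 9 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{Infimum of the factors $e^\eps$ that a search can resolve, for $B=3$ and $d=o(N)$.}\label{tab}
\end{table}

\section{Conclusion}
An audit precise enough to need rebalancing gains at most a logarithmic factor from the multi-differential relaxation, unless the auditor has a census. With a census the gain can be polynomial, and its exponent changes at the thresholds $\Delta_k$.

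We have not determined the rate when $\eps$ equals a threshold, the dependence on $\alpha$, or the cost of testing when $\delta>0$ and $d=N^{1-o(1)}$. It would also be useful to know the cost for particular classes, such as conjunctions.

\section{Appendix}
The letters $c$ and $C$ denote small and large positive constants, which may change from line to line.

\paragraph{Lemma \ref{lem:erm}}
\begin{proof}
Put $\zeta_1=(1+2e^\delta)\zeta$. If $\delta(G)\leq\delta$, then \eqref{eq:acc} gives $\Phi(G)\leq\zeta_1$, so $G$ is not returned. If $G$ is $\alpha$-strong and $\delta(G)\geq\delta+\eps$, then
\begin{equation}\label{eq:mass}
\alpha\leq A_-(G)+BA_+(G)\leq(1+B)A_+(G).
\end{equation}
Hence $\Phi(G)\geq\bigl(1-\tau-(1+\tau)e^{-\eps}\bigr)\alpha/(1+B)-\zeta_1$. The bracket is positive because $\tau<\tanh(\eps/2)$, so $\Phi(G)>\zeta_1$ for small $\zeta$.
\end{proof}

\paragraph{Lemma \ref{lem:cheb}}
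\begin{proof}
Substitute $r=\frac12(B+\frac1B)-\frac14(B-\frac1B)(z+\frac1z)$, so that
\[
\Bigl(\frac{1-z}{1+z}\Bigr)^2=\frac{1/B-r}{B-r}.
\]
The upper unit half-circle maps monotonically onto $[1/B,B]$. In the unit disc, the values $r=\infty,0,-1$ correspond to $z=0$, $z=\rho=\tanh(\frac12\ln B)$ and $z=\tanh(\frac14\ln B)$. Let $z_*=\tanh(\frac14\ln B)$ if $\varphi=1+r$, and $z_*=0$ otherwise. Define
\[
\Psi(z)=z\Bigl(\frac{z-z_*}{1-z_*z}\Bigr)^{j-1},\qquad T=\frac12\Bigl(\Psi+\frac1\Psi\Bigr).
\]
Since $\Psi(1/z)=1/\Psi(z)$, $T$ is a real rational function of $r$. Its poles come from the zeros of $\Psi$, so $\varphi^{j-1}T$ is a polynomial in $r$ of degree at most $j$.

On the half-circle, $|\Psi|=1$ and $\arg\Psi$ increases from $0$ to $j\pi$. Thus $|T|\leq1$ on $[1/B,B]$, with $T(r_i)=(-1)^i$ at $j+1$ points. The subtraction formula for $\tanh$ gives $\Psi(\rho)=\rho\kappa^{j-1}$, so $T=1/\tau_j$ at $r=0$. The function $h=1-\tau_jT$ vanishes at $r=0$ and has all the required properties.
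\end{proof}

\paragraph{Theorems \ref{thm:census} and \ref{thm:none}: Upper Bounds}
We use two standard facts. First, independent variables $\xi_x$ satisfy
\begin{equation}\label{eq:vc}
\E\max_{G\in\CC}\Bigl|\sum_{x\in G}(\xi_x-\E\xi_x)\Bigr|\leq C\Bigl(d\sum_x\Var\xi_x\Bigr)^{1/2}.
\end{equation}
To see this, center and symmetrize the $\xi_x$ and condition on their values. Then apply Dudley's entropy bound, with the VC covering bound for the measure proportional to $\xi_x^2$ \cite[Corollary 2.2.8, Theorem 2.6.4]{VW}.

Second, take independent Poisson counts with means at most $\theta$. A product of their falling factorials, of total degree $j\geq1$, is unbiased for the corresponding monomial in the means, and has
\begin{equation}\label{eq:var}
\text{variance at most }C_j(\theta^{2j-1}+\theta^j).
\end{equation}
This follows from $\E(n)_i^2=\sum_{l=0}^i\binom il^2l!\,(\E n)^{2i-l}$.

\begin{proof}[Proof for searching with a census]
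Fix $\tau$ strictly between $\tanh(\Delta_k/2)$ and $\tanh(\eps/2)$. The sum $\sum_x\pi(x)$ is $1$ or the probability of a sensitive group, so it is at least $1/(1+B)$. With $O(1)$ separate records we therefore get, with probability $0.99$, $\tilde\pi=\omega\pi$ with $\omega\in[1/2,2]$ as close to $1$ as we wish. Condition on this. The light points have total $p$-mass at most $\zeta/2$.

At the other points let $\xi_x=u_xa_x^+$. Since $\E[a_x^+(n_x^+-1)_i]=\mu_+(mpr)^{i+1}$, we have
\[
\E\xi_x=\omega^{1-k}\,p(x)\mu_+(x)\,h(r(x)).
\]
By Lemma \ref{lem:cheb}, this is within $\tau p\mu_+$ of $p\mu_+$ when $\omega$ is close to $1$.

By Vandermonde's identity, $m\lambda_x^{k-1}\xi_x$ is a fixed linear combination of falling-factorial products of degree $k$ in the four counts at $x$. These counts have means $O(\lambda_x)$. So \eqref{eq:var} gives
\begin{equation}\label{eq:total}
\sum_x\Var\xi_x\leq\frac C{m^2}\sum_{x\text{ kept}}\lambda_x(1+\lambda_x^{1-k})\leq\frac Cm\Bigl(1+\Bigl(\frac Nm\Bigr)^{k-1}\Bigr).
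\end{equation}
Also $\sum_x\Var(a_x^-/m)\leq1/m$. For $m=CN^{1-1/k}d^{1/k}$, inequality \eqref{eq:vc} and Markov's inequality give \eqref{eq:acc} with probability $0.9$. For $k=1$, no census is used and no point is dropped.
\end{proof}

\begin{proof}[Proof for searching without a census]
Use \eqref{eq:w2}, and write $\xi_x=u_xa_x^+=n_x^-V/m$, where $V$ is independent of $n_x^-$. With $\theta=mpr$,
\[
\E\xi_x=p\mu_+\bigl(1-\E g(n_x^+)\bigr),\qquad \E g(n_x^+)=e^{-\theta}\,\frac{\sin\sqrt{K\theta}}{\sqrt{K\theta}}.
\]
The total bias is thus at most $\sum_x\sqrt{Bp(x)/(Km)}\leq\sqrt{BN/(Km)}$.

Next, $|g(n)|\leq K^n/(n+1)!\leq e^K/(n+1)$. This gives $|V|\leq2e^K$ and $\E[(V-\mu_+)^2\mid n_x^+]\leq2e^{2K}/(n_x^++1)$, whence $\Var V\leq2e^{2K}/\theta$. Therefore
\[
\Var(n_x^-V)=mp\,\E V^2+(mp)^2\Var V\leq6Be^{2K}mp .
\]
By \eqref{eq:vc}, condition \eqref{eq:acc} holds with $\tau=0$ and probability $0.9$ once $m\geq C(N/K+de^{2K})$. As $de^{2K}=\sqrt{eNd}$, this is $O(N/\ln(eN/d))$.
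\end{proof}

\begin{proof}[Proof for testing]
Every search gives a test, so only the two caps at $\delta=0$ remain. Let $q(x)$ be the $2\times2$ table of probabilities at $x$, so that $|\det q|=p^2r|\mu_+-\mu_-|$. If $D$ is individually $0$-fair, all these determinants vanish. If $D$ is unfair, \eqref{eq:mass} gives
\begin{equation}\label{eq:far}
\sum_xp|\mu_+-\mu_-|\geq(1-e^{-\eps})\alpha/(1+B).
\end{equation}

With a census, let $\xi_x$ be the falling-factorial estimate of $\det(mq(x))^2$, divided by $m\lambda_x^3$. Sum over the points that are not light. The mean of the sum is $0$ in the fair case. In the unfair case it is at least $c\sum p(\mu_+-\mu_-)^2$, which exceeds a positive constant for small $\zeta$, by \eqref{eq:far} and Cauchy--Schwarz. The variance obeys \eqref{eq:total} with $k=4$. So $O(N^{3/4})$ records suffice, by Chebyshev's inequality.

Without a census, note that $\det q/\|q\|_1$ is $2$-Lipschitz in $\ell_1$ on nonnegative tables. Its absolute value at $q(x)$ is at least $p|\mu_+-\mu_-|/(1+B)$. By \eqref{eq:far}, an unfair $D$ is therefore at constant total variation distance from every distribution in which $S$ and $Y$ are independent given $X$. For binary $S,Y$ and constant distance, the tester of \cite{CDKS} distinguishes these cases with $O(N^{6/7})$ samples.
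\end{proof}

\paragraph{Lemmas for the Lower Bounds}
A \emph{type} is a vector
\[
q=p\,\bigl(\mu_-,\,1-\mu_-,\,r\mu_+,\,r(1-\mu_+)\bigr),\qquad p\geq0,\quad r\in[1/B,B],\quad\mu_\pm\in[0,1].
\]
Its \emph{size} is $|q|=p(1+r)$. It is \emph{fair} if $p=0$ or $\mu_\pm$ satisfy the constraints of individual $\delta$-fairness. It is a \emph{unit} type if $p\varphi(r)=1$; note that $p\varphi(r)$ is linear in $q$. Put $v_\theta(q)=p(\mu_+-e^\theta\mu_-)$.

A \emph{prior} $\Pi$ is a finitely supported probability measure on types, and $\Pi(F)$ is the integral of $F$. A measure is fair if all its types are. Given $\lambda>0$, the \emph{count law} of $\Pi$ is the law of four Poisson counts that are independent with means $\lambda q$, given $q\sim\Pi$. We denote the count laws of $\Pi_i,\Pi_*,\bar\Pi$ by $Q_i,Q_*,\bar Q$.

\begin{lem}\label{lem:tv}
Let $\Pi_0,\Pi_1$ have equal moments up to degree $j$ and sizes at most $L/\lambda$. Then $\TV(Q_0,Q_1)\leq\sum_{i>j}(2L)^i/i!$. If $L\leq1$, then also $|Q_0(n)-Q_1(n)|\leq2eL^{j+1}/n!$ for all $n\in\mathbb N^4$.
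\end{lem}
\begin{proof}
Given $q$, the probability of $n$ is $\sum_l(-\lambda|q|)^l(\lambda q)^n/(l!\,n!)$. The terms with $l+|n|\leq j$ cancel between the two priors. The absolute values of all terms with $l+|n|=i$ sum to $(2\lambda|q|)^i/i!$. If $L\leq1$, each remaining term is at most $L^{j+1}/(l!\,n!)$ in absolute value.
\end{proof}

The next lemma repairs moments without losing fairness. We give the space of polynomials any fixed norm.

\begin{lem}\label{lem:repair}
Suppose that $\delta>0$ or $J\leq3$. Let $\mathcal V$ be the set of unit types, or the set of types with $p\leq1$. Every linear functional $\Lambda$ on polynomial functions of degree at most $J$ on $\mathcal V$ equals $\sigma_0-\sigma_1$, where $\sigma_0,\sigma_1$ are finitely supported nonnegative measures on $\mathcal V$ of mass $O(\|\Lambda\|)$, and $\sigma_0$ is fair.
\end{lem}
\begin{proof}
Without the mass bound, the functionals $\sigma_0-\sigma_1$ form a convex cone in a finite-dimensional space. If this cone is not the whole space, it lies in a half-space. Then some nonzero $F$ of degree at most $J$ is nonnegative on $\mathcal V$ and zero on its fair types. In the unit case, homogenize $F$ using $p\varphi(r)$, so that these properties hold on all types.

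Fix $p\in(0,1]$ and regard $F$ as a polynomial of degree at most $J$ in $(r,\mu_-,a)$, where $a=r\mu_+$. If $\delta>0$, it vanishes on an open set, so it is zero. If $\delta=0$, expand it as $\sum_iF_i(r,\mu_-)(a-r\mu_-)^i$. Vanishing on fair types gives $F_0=0$, and nonnegativity on both sides of them gives $F_1=0$. So the quartic $(a-r\mu_-)^2$ divides $F$, and $F$ is again zero. This is a contradiction.

The cone is therefore the whole space. Representing a basis and its negative gives the mass bound.
\end{proof}

\begin{lem}\label{lem:pair}
Let $j\geq0$ and $\eps<\Delta_j$, and suppose that $\delta>0$ or $j\leq3$. There are priors $\Pi_0,\Pi_1$ on unit types, with equal moments up to degree $j$, such that $\Pi_0$ is fair and $\Pi_1(v_{\delta+\eps})>0$. If $\delta>0$, then also $\Pi_0(v_\delta)<0$.
\end{lem}
\begin{proof}
For $j=0$, take $r=1$ and $(\mu_-,\mu_+)=(\frac12,\frac12)$ and $(0,1)$ respectively.

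For $j\geq1$, take the points $r_i$ of Lemma \ref{lem:cheb}, and let $\ell_i=\prod_{l\neq i}r_l/(r_l-r_i)$. The sign of $\ell_i$ is $(-1)^i$, and Lagrange interpolation gives
\begin{equation}\label{eq:lag}
\sum_i\ell_iF(r_i)=F(0)\qquad(\deg F\leq j).
\end{equation}
Let $\nu_i$ be probabilities proportional to $|\ell_i|\varphi(r_i)^j$. Let $W_{\rm e}$ and $W_{\rm o}$ be the sums of $\nu_i/\varphi(r_i)$ over even and odd $i$. Taking $F=rH(r)$ in \eqref{eq:lag} gives $(1-\tau_j)W_{\rm e}=(1+\tau_j)W_{\rm o}$, that is, $W_{\rm e}=e^{\Delta_j}W_{\rm o}$.

Choose $\delta_0\in[0,\delta]$ with $\delta_0+\Delta_j>\delta+\eps$, and with $\delta_0<\delta$ if $\delta>0$. For small $t>0$ define two priors on unit types. Both take $r=r_i$ with probability $\nu_i$ and $\mu_-=t\,\mathbf 1[i\text{ odd}]$. They differ in that
\[
\mu_+=e^{\delta_0}t\,\mathbf 1[i\text{ odd}]\ \text{ under }\Pi_0',\qquad \mu_+=e^{\delta_0}t\,\mathbf 1[i\text{ even}]\ \text{ under }\Pi_1'.
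\]
The prior $\Pi_0'$ is fair for small $t$, and
\begin{equation}\label{eq:margin}
\Pi_0'(v_\delta)=tW_{\rm o}(e^{\delta_0}-e^\delta),\qquad\Pi_1'(v_{\delta+\eps})=tW_{\rm o}(e^{\delta_0+\Delta_j}-e^{\delta+\eps}).
\end{equation}

On unit types, polynomials of degree at most $j$ are spanned by the monomials of degree exactly $j$ in $(p,pr,p\mu_-,pr\mu_+)$. These are $\varphi^{-j}r^{l+b}\mu_-^a\mu_+^b$ with $l+a+b\leq j$. If $b=0$, their integrals under the two priors are equal. If $(a,b)=(0,1)$, they are equal by \eqref{eq:lag} with $F=r^{l+1}$. In all other cases they are $O(t^2)$.

By Lemma \ref{lem:repair}, $\Pi_1'-\Pi_0'=\sigma_0-\sigma_1$ up to degree $j$, where $\sigma_0$ is fair and both masses are $O(t^2)$. Applying this to constants shows that the masses are equal. Let $\Pi_i$ be $\Pi_i'+\sigma_i$, normalized. For small $t$, the strict signs in \eqref{eq:margin} survive.
\end{proof}

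Without a census the sizes of types may vary, and this hides many more moments.

\begin{lem}\label{lem:scales}
Let $\delta>0$ and $\eps<2\ln B$. There are constants $c,C,\gamma>0$ with the following property. For every integer $K\geq1$ there are priors $\Pi_0,\Pi_1$, with sizes at most $CK^2$ and mean size in $[1/2,C]$, such that $\Pi_0$ is fair, $\Pi_0(v_\delta)\leq-\gamma$, $\Pi_1(v_{\delta+\eps})\geq\gamma$, and $\TV(Q_0,Q_1)\leq e^{-K}$ for $\lambda=c/K$.
\end{lem}
\begin{proof}
Take $\Pi_0',\Pi_1'$ from Lemma \ref{lem:pair} with $\varphi=1$ and $j=1$. As $\delta>0$, the fair unit types contain a closed three-dimensional ball $U$. For a small constant $s\leq1/2$, put $R=2K^2/s$ and $\mathcal V=\{tu:u\in U,\ 1\leq t\leq R\}$.

Let $F=F_1+\dots+F_K$, with $F_i$ homogeneous of degree $i$, satisfy $|F|\leq p$ on $\mathcal V$. For $u\in U$, the polynomial $f(t)=F(tu)/t$ is bounded by $1$ on $[1,R]$. Let $M=\max_{[0,R]}|f|$. Markov's polynomial inequality \cite{BE} gives $|f'|\leq2K^2M/R=sM$ on $[0,R]$. So $M\leq1+sM$, and $M\leq2$. Iterating the inequality gives
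\[
|F_i(u)|=|f^{(i-1)}(0)|/(i-1)!\leq2s^{i-1}.
\]
A polynomial of degree at most $i$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^i$ at $|t|\geq1$ \cite{BE}. Applying this along lines through the center of $U$ gives $|F_i|\leq2s^{i-1}A^i$ on all unit types, with $A$ depending only on $U$ and $B$. The term $F_1$ cancels between the two priors. Hence, if $As\leq1/2$,
\[
|(\Pi_1'-\Pi_0')(F)|\leq4\sum_{i\geq2}s^{i-1}A^i\leq8A^2s.
\]

The dual unit ball of the norm $\max_{\mathcal V}|F|/p$ is the convex hull of the functionals $F\mapsto\pm F(q)/p$ with $q\in\mathcal V$. So $\Pi_1'-\Pi_0'=\sigma_0-\sigma_1$ in degrees $1,\dots,K$, for finitely supported nonnegative measures on $\mathcal V$ with $(\sigma_0+\sigma_1)(p)\leq8A^2s$. Since $p\geq1$ on $\mathcal V$, each $\Pi_i'+\sigma_i$ has mass at most $2$ for small $s$. Pad it to mass $2$ with the zero type, and halve it to obtain $\Pi_i$.

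For small $s$, the two margins hold uniformly in $K$. The moments agree up to degree $K$, and $\lambda|q|\leq K/20$ for small $c$. Lemma \ref{lem:tv} gives $\TV(Q_0,Q_1)\leq\sum_{i>K}(e/10)^i\leq e^{-K}$.
\end{proof}

The last lemma turns priors into hard audits.

\begin{lem}\label{lem:plant}
Fix $\beta\in(0,\frac12]$, $\gamma>0$ and $b\geq1$, and let $\alpha\leq\beta\gamma/(4bB)$. Suppose that all priors below have sizes at most $R$ and mean size in $[1/b,b]$. Put $\bar\Pi=(1-\beta)\Pi_0+\beta\Pi_1$, and assume that
\[
\Pi_1(v_{\delta+\eps})\geq\gamma,\qquad\TV(Q_0,Q_1)\leq d/(200N).
\]
\begin{enumerate}[(a)]
\item If $\bar\Pi(v_\delta)\leq-\gamma$ and $N\geq CR^2d$, then $m_{\rm search}>\lambda N/(500b)$.
\item If $\TV(\bar Q^{\otimes N},Q_*^{\otimes N})\leq0.01$ for a fair prior $\Pi_*$, and $N\geq CR^2$, then $m_{\rm test}>\lambda N/(500b)$.
\end{enumerate}
If all types are unit types, these bounds hold with a census.
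\end{lem}
\begin{proof}
Let $\CC$ consist of $2^d$ independent random sets $G_i$, each containing each point independently with probability $\beta$. Its VC dimension is at most $d$. Choose a uniform index $I$. Draw the types $q(x)$ independently, from $\Pi_1$ on $G_I$ and from $\Pi_0$ elsewhere. Let $D=q/Z$, where $Z=\sum_x|q(x)|$. With unit types the census of $D$ is uniform, so it reveals nothing.

By Hoeffding's inequality, with probability $0.99$,
\[
N/(2b)\leq Z\leq2bN,\qquad\sum_{x\in G_I}v_{\delta+\eps}(q(x))\geq\beta\gamma N/2.
\]
Then $\delta(G_I)>\delta+\eps$. Both $Bpr\mu_+$ and $p(1-\mu_-)$ are at least $v_{\delta+\eps}$, so $G_I$ is $\alpha$-strong and $D$ is unfair.

Reveal $\CC$ and Poisson counts with means $\lambda q(x)$. In random order, these form a sample from $D$ whose size is Poisson with mean $\lambda Z$. Suppose that $m\leq\lambda N/(500b)$ records suffice for every class. On the event above $\lambda Z\geq250m$, so at least $m$ records are available with probability $0.99$. Running the auditor on the first $m$ records succeeds with overall probability at least $2/3-0.02$. Let $P_i$ be the law of the counts given $\CC$ and $I=i$.

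(a) For $i\neq I$, the set $G_i$ is independent of the types. So $\sum_{x\in G_i}v_\delta(q(x))$ is a sum of $N$ independent terms with total mean at most $-\beta\gamma N$. By Hoeffding's inequality and a union bound, all these sums are negative with probability $0.99$. Then $G_I$ is the only correct answer, so the search identifies $I$ with probability above $0.63$. But any rule does so with probability at most
\[
2^{-d}\sum_n\max_iP_i(n)\leq2^{-d}\bigl(1+\TV(Q_0,Q_1)\bigr)^N\leq2^{-d}e^{d/200}<0.51 .
\]

(b) For fixed counts, the ratios $P_i/\bar Q^{\otimes N}$ are independent with mean $1$ over the choice of $\CC$. Therefore
\[
\E_{\CC}\,\chi^2\Bigl(2^{-d}\sum_iP_i\,\Big\|\,\bar Q^{\otimes N}\Bigr)=\frac{(1+w)^N-1}{2^d},\qquad w=\beta(1-\beta)\sum_n\frac{(Q_1(n)-Q_0(n))^2}{\bar Q(n)}.
\]
Since $\bar Q\geq\beta|Q_1-Q_0|$, we have $w\leq2\TV(Q_0,Q_1)$. The expectation is thus at most $2^{-d}(e^{d/100}-1)<0.006$, and the corresponding total variation distance is below $0.04$.

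Now consider a second experiment, in which $\CC$ is drawn as before and all types are drawn independently from $\Pi_*$. The observations in the two experiments are within distance $0.05$. In the second, $D$ is individually fair and $Z$ obeys the same bounds, so the test accepts with probability at least $2/3-0.02$. In the first, it rejects with at least this probability. This is a contradiction.
\end{proof}

\paragraph{Theorems \ref{thm:census} and \ref{thm:none}: Lower Bounds}
\begin{proof}[Proof of both parts (i)]
We may assume that $\delta>0$. Indeed, changing each positive outcome of a protected record to $-1$ with probability $1-1/e$ divides every $A_+(G)$ by $e$. It keeps $\alpha$-strong sets $(\alpha/e)$-strong and leaves the census unchanged. So a search at level $0$ gives a search at level $1$. We may also assume that $N/d\geq C_0$ for a large constant $C_0$. Otherwise we replace $d$ by $\lfloor N/C_0\rfloor$, which changes each claimed rate by a constant factor.

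With a census, use Lemma \ref{lem:pair} with $j=k-1$, and take $\lambda=c(d/N)^{1/k}$. Lemma \ref{lem:tv} gives $\TV(Q_0,Q_1)\leq C\lambda^k\leq d/(200N)$. For small $\beta$ we have $\bar\Pi(v_\delta)<0$, and Lemma \ref{lem:plant}(a) applies. The case $k=1$ also covers $\eps>2\ln B$ without a census.

For $\eps<2\ln B$ without a census, use Lemma \ref{lem:scales} with $K=\lceil\ln(200N/d)\rceil$, and again take $\beta$ small. Here $R=O(K^2)$, so $N\geq CR^2d$ when $C_0$ is large. Lemma \ref{lem:plant}(a) gives $m_{\rm search}\geq cN/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:census}(ii) and (iii)]
If $\delta>0$, put $j=k-1$ and $J=\lceil k/\eta\rceil$. If $\delta=0$, put $j=\min\{k-1,3\}$ and $J=3$. Take $\Pi_0',\Pi_1'$ from Lemma \ref{lem:pair}. By Lemma \ref{lem:repair}, $\Pi_1'-\Pi_0'=\sigma_0-\sigma_1$ up to degree $J$, where $\sigma_0,\sigma_1$ are measures on unit types with a common mass $s$, and $\sigma_0$ is fair. Define
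\begin{equation}\label{eq:triple}
\Pi_0=\frac{\Pi_0'+\beta\sigma_1}{1+\beta s},\qquad\Pi_1=\frac{\Pi_1'+\beta\sigma_1}{1+\beta s},\qquad\Pi_*=\frac{\Pi_0'+\beta\sigma_0}{1+\beta s}.
\end{equation}
Then $\Pi_*$ is fair, and $\Pi_1(v_{\delta+\eps})>0$ for small $\beta$. The priors $\Pi_0$ and $\Pi_1$ agree up to degree $j$, while $\bar\Pi$ and $\Pi_*$ agree up to degree $J$. By Lemma \ref{lem:tv},
\[
\TV(Q_0,Q_1)\leq C\lambda^{j+1},\qquad\TV(\bar Q^{\otimes N},Q_*^{\otimes N})\leq CN\lambda^{J+1}.
\]
So Lemma \ref{lem:plant}(b) applies with $\lambda=c\min\{(d/N)^{1/(j+1)},N^{-1/(J+1)}\}$. For $\delta=0$ this is (iii). For $\delta>0$ and $d\leq N^{1-\eta}$, the first term is the smaller one, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}(ii) and (iii)]
For $\eps>2\ln B$, Theorem \ref{thm:census} gives (ii), and it gives (iii) when $d\leq N^{3/4}$. For (ii) with $\eps<2\ln B$, use Lemma \ref{lem:scales} with $K=\lceil\ln(200N)\rceil$, and Lemma \ref{lem:plant}(b) with $\Pi_*=\Pi_0$ and $\beta=1/2$.

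Two cases remain, both with $\delta=0$. In each, we first build priors of bounded size such that $\Pi_1(v_\eps)>0$, $\Pi_*$ is fair, and $\bar\Pi$ agrees with $\Pi_*$ up to degree three.

\emph{Case $\eps>2\ln B$ and $d>N^{3/4}$.} Use \eqref{eq:triple} with $j=0$ and $J=3$, and take $\lambda=c\min\{d/N,N^{-1/7}\}$.

\emph{Case $\eps<2\ln B$.} Take $\Pi_0',\Pi_1'$ from Lemma \ref{lem:pair} with $\varphi=1$ and $j=1$. For large $M$, the functional $F\mapsto(\Pi_1'-\Pi_0')(F(\cdot/M))$ on cubics has norm $O(M^{-2})$. Apply Lemma \ref{lem:repair} on $\{p\leq1\}$, and multiply the resulting types by $M$. This gives $\Pi_1'-\Pi_0'=\sigma_0-\sigma_1$ up to degree three, with $\sigma_0$ fair, equal masses $O(M^{-2})$, and $\sigma_i(|q|)=O(1/M)$. Fix a large $M$. Let $\Pi_*\propto\Pi_0'+\sigma_0$ and $\Pi_0=\Pi_1\propto\Pi_1'+\sigma_1$, and take $\beta=1/2$ and $\lambda=cN^{-1/7}$.

In both cases $\TV(Q_0,Q_1)\leq d/(200N)$. Now modify each of the three priors so that, with probability $\theta\lambda$, it returns the fair type $(1,1,1,1)/\lambda$. For a small constant $\theta$, this preserves the margin of $\Pi_1$ and the bounds on mean size, and it does not increase $\TV(Q_0,Q_1)$. It ensures that $Q_*(n)\geq\theta\lambda e^{-4}/n!$. The added type cancels in $\bar Q-Q_*$, so Lemma \ref{lem:tv} gives $|\bar Q(n)-Q_*(n)|\leq C\lambda^4/n!$. Hence $\chi^2(\bar Q\|Q_*)\leq C\lambda^7$, and for small $c$,
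\[
\TV(\bar Q^{\otimes N},Q_*^{\otimes N})\leq\tfrac12\sqrt{(1+C\lambda^7)^N-1}\leq0.01 .
\]
The sizes are at most $R=O(1/\lambda)=O(N^{1/4})$, so Lemma \ref{lem:plant}(b) applies.
\end{proof}

\paragraph{Proposition \ref{prop:pos}}
\begin{proof}
The likelihood of $(x_l,s_l)_{l\leq m}$ is $Z^{-m}\prod_xr(x)^{n_x^+}$, where $Z=\sum_x(1+r(x))\geq N$. Raising one $r(x)$ from $1/B$ to $B$ multiplies $Z$ by at most $1+B/N$. If $n_x^+\geq1$, it therefore multiplies the likelihood by at least $B^2e^{-Bm/N}$, whatever the other values of $r$. So the posterior odds of $y_i=1$ are at least $B^2e^{-Bm/N}$ for every protected record $i$. Multiply the two posterior probabilities by $u_i\geq0$, sum over $i$, and take expectations.
\end{proof}

\end{document}
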